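# The Minimax Bias of Decreasing Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The bias of a kernel density estimator can be made arbitrarily small by shrinking the bandwidth. We show that this is impossible for estimators that are themselves decreasing densities, and we find the limit. We consider densities on $[0,1]$ that are bounded away from zero and whose derivative is negative, bounded away from zero and Hölder of order $\beta-1$, where $1<\beta\le2$. Bias is measured in the worst case over such a class and over a fixed interior interval. With no restriction on the variance, the smallest bias of a decreasing estimator is asymptotic to a constant times $(n\log n)^{-\beta/3}$. We identify the constant, also when the $L^1$ risk must be of order $n^{-r}$ with $r<1/3$. We find the sharp threshold for $nh_n^3\log n$ at which a decreasing estimator can reproduce the mean of the kernel estimator with bandwidth $h_n$. If the derivative is not bounded away from zero, the worst-case bias of every decreasing estimator is at least of order $n^{-\beta/(2\beta+1)}$.

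**Keywords:** Bias, Grenander estimator, Kernel, Minimax constant, Undersmoothing.

**Mathematics Subject Classification (2010):** 62G05, 62G07, 62G20.

## 1. Introduction

When a density is known to be decreasing, one usually wants its estimate to be decreasing too. Let $X_1,\dots,X_n$ be a sample from a decreasing density $f$ on $[0,1]$. The estimator of Grenander (1956) is decreasing, and away from the end points so is its convolution with a nonnegative kernel. For such smoothed isotonic estimators see e.g. Mammen (1991), van der Vaart and van der Laan (2003) and Durot and Lopuhaä (2014).

Lotfi Colvani and Zamini (2022) study Berry-Esseen bounds for the smoothed Grenander estimator. They centre it at the mean of the ordinary kernel estimator $f_n$, and then remove the bias by undersmoothing, $nh_n^5\to0$. They also limit the undersmoothing by the condition $nh_n^3/(\log n)^4\to\infty$, which $f_n$ itself does not need. In this paper we ask whether monotonicity alone imposes such a limit. For which bandwidths can some decreasing estimator be centred at $Ef_n$, and how small can the bias of a decreasing estimator be?

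Earlier work on bias under monotonicity concerns particular estimators. See e.g. Durot (2002) and Banerjee et al. (2019). The closest results are due to Dai et al. (2020). For least squares isotonic regression with a $\beta$-smooth mean whose slope is bounded away from zero, they bound the bias by $n^{-\beta/3}$ up to logarithms, and show that it can be as large as $n^{-\beta/3}(\log n)^{-5\beta/3}$. They find a larger bias at flat points, and they ask about the Grenander estimator. Low (1995) and Derumigny and Schmidt-Hieber (2023) treat arbitrary estimators, but their lower bounds on the bias require a bound on the variance. Hoeffding (1984) and Jacob and Thiery (2015) show in other settings that a constraint on the values of an estimator can exclude exact unbiasedness. We know of no earlier determination of the least bias among all monotone estimators.

We show that, for the class $\mathcal F$ of Assumption **F** below and a compact interval $J\subset(0,1)$,

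$$\inf_{T_n}\ \sup_{f\in\mathcal F}\ \sup_{y\in J}\big|E_fT_n(y)-f(y)\big|=(1+o(1))\,C_\beta L\Big(\frac{3\Gamma}{2n\log n}\Big)^{\beta/3}.$$

The infimum is over all estimators that are decreasing densities. Here $1<\beta\le2$, $L$ is the Hölder constant, $\Gamma$ is the supremum of $f/f'^2$ over $\mathcal F$ and $J$, and $C_\beta$ is the value of an extremal problem for kernels. The logarithm is in the denominator. Thus a decreasing estimator can resolve, in the mean, features narrower than the cube root scale $n^{-1/3}$, but only by a factor $(\log n)^{1/3}$.

Section 2 contains the statements, and the Appendix contains the proofs.

## 2. Main results

We first fix the notation and the assumptions. Let $J\subset(0,1)$ be a compact interval of positive length, and write

$$\|g\|_J=\sup_{y\in J}|g(y)|,\qquad [g]=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^{\beta-1}}.$$

Put $K_h(x)=h^{-1}K(x/h)$. The ordinary kernel estimator is $f_n(y)=n^{-1}\sum_iK_{h_n}(y-X_i)$.

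**Assumptions**

**F** $1<\beta\le2$, and $\mathcal F$ is the class of $C^1$ densities on $[0,1]$ with $f\ge c_0$, $f'\le-c_1$ and $[f']\le L$. The constants $c_0,c_1,L$ are positive and $c_0+c_1/2<1$.

**K** $K$ belongs to the set $\mathcal K$ of compactly supported functions with a Lipschitz derivative, $\int K=1$ and $\int xK(x)dx=0$.

**H** $\lim_{n\to\infty}nh_n^3\log n=\gamma\in(0,\infty)$.

A *decreasing estimator* is a measurable function $T_n(y)=T_n(y;X_1,\dots,X_n)$ that is a nonincreasing probability density on $(0,1]$ for every sample. In particular $0\le T_n(y)\le1/y$. For $0\le r<1/3$, let $\mathcal T_n(r)$ be the set of decreasing estimators with

$$\sup_{f\in\mathcal F}E_f\int_0^1|T_n-f|\le2n^{-r}.$$

Thus $\mathcal T_n(0)$ contains all decreasing estimators. Put

$$\Gamma=\sup_{f\in\mathcal F}\sup_{y\in J}\frac{f(y)}{f'(y)^2}.$$

Finally, let $\mathcal H=\{g\in C^1(\mathbb R):g(0)=g'(0)=0,\ [g']\le1\}$ and

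$$b(K)=\sup_{g\in\mathcal H}\int Kg,\qquad C_\beta=\inf_{K\in\mathcal K}b(K)\,\|K'\|_2^{2\beta/3}.$$

Lemma 2.7 shows that $C_\beta>0$. The biweight kernel gives $C_2\le\frac1{14}(\frac{15}7)^{2/3}<0.119$.

**Theorem 2.1.** *Suppose that* **F**, **K** *and* **H** *hold. Let $0\le r<1/3$ and*

$$\gamma_r(K)=\frac{3\,\Gamma\,\|K'\|_2^2}{2(1-3r)}.$$

*(a) If $\gamma>\gamma_r(K)$, there are $\eta>0$ and decreasing estimators $T_n$ such that*

$$\sup_{f\in\mathcal F}\|E_fT_n-E_ff_n\|_J=O(n^{-\eta}h_n^\beta),\qquad \sup_{f\in\mathcal F}E_f\|T_n-f\|_\infty=O(n^{-r-\eta}).$$

*These estimators are of class $C^1$, and of class $C^\infty$ if $K$ is.*

*(b) If $\gamma<\gamma_r(K)$, every sequence $T_n\in\mathcal T_n(r)$ satisfies*

$$\liminf_{n\to\infty}\ h_n^{-\beta}\sup_{f\in\mathcal F}\|E_fT_n-E_ff_n\|_J>0.$$

**Theorem 2.2.** *Suppose that* **F** *holds and $0\le r<1/3$. Then*

$$\inf_{T_n\in\mathcal T_n(r)}\ \sup_{f\in\mathcal F}\|E_fT_n-f\|_J=(1+o(1))\,C_\beta L\Big(\frac{3\Gamma}{2(1-3r)\,n\log n}\Big)^{\beta/3}.$$

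The next theorem shows that both the bound on the slope and the condition $\beta>1$ are needed.

**Theorem 2.3.** *Let $\mathcal G$ be either of the following classes:*

*(a) the class in* **F**, *with the condition $f'\le-c_1$ weakened to "$f$ is strictly decreasing";*

*(b) the class in* **F** *with $\beta=1$, so that $[f']$ is the oscillation of $f'$.*

*Then, with the infimum over all decreasing estimators,*

$$\liminf_{n\to\infty}\ n^{\beta/(2\beta+1)}\inf_{T_n}\sup_{f\in\mathcal G}\|E_fT_n-f\|_J>0.$$

For example, over strictly decreasing densities with $|f''|\le L$, no decreasing estimator has bias $o(n^{-2/5})$ uniformly, however large its variance.

**Remark 2.4.** *The lower bounds are caused by monotonicity. Without it the infimum for $r=0$ is zero for every $n$: take a nonnegative kernel, reflect at the end points and let $h\to0$. For $r=0$ the proofs use only that $T_n$ is nonincreasing on $J$ and bounded there by a constant. They therefore cover the Grenander estimator, and its smoothed versions with a nonnegative compactly supported kernel and any bandwidths tending to zero.*

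**Remark 2.5.** *The logarithm arises as follows. To have small bias, $-dT_n$ must be strongly correlated with the local noise in the sample. Since $-dT_n$ is a positive measure of bounded mass, the best it can do is to sit where the noise is extreme, at a multiple of $\sqrt{\log n}$ standard deviations. The estimator of Theorem 2.1(a) does this. It is tuned to $\mathcal F$ and designed only for small bias, and we claim no normal approximation for it.*

## Appendix

We write $h=h_n$. Constants $C$ do not depend on $n$, $y$ or $f\in\mathcal F$. The functions in $\mathcal F$ and their derivatives are uniformly bounded and equicontinuous. We fix a linear density $f_*(x)=1+s_*(\frac12-x)$ with $c_1<s_*<2(1-c_0)$, which satisfies the three inequalities in **F** strictly. We also fix a smooth even probability density $w$ supported in $[-\frac12,\frac12]$.

We use Bernstein's inequality in the form

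$$P(|S-ES|>x)\le2\exp\Big(-\frac{x^2}{2\operatorname{Var}S+2bx}\Big).$$

Here $S$ is a sum of independent variables bounded in absolute value by $b$, or the sum of a function bounded by $b$ over a finite Poisson process.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly in $f$ and $y$. If the Lipschitz constant of a random function is at most a power of $n$, pointwise bounds become uniform by a union bound over a grid of polynomial size. We call this the grid argument.

The lower bounds in Theorems 2.1 and 2.2 rest on two auxiliary results.

**Lemma 2.6.** *Suppose that* **F** *and* **H** *hold, $0\le r<1/3$ and $T_n\in\mathcal T_n(r)$. Let $\nu$ be the unit mass at $0$, or $K(x)dx$ with $K\in\mathcal K$, and put $\nu_hf(y)=\int f(y-hx)\nu(dx)$. Suppose that, along a subsequence,*

$$\sup_{f\in\mathcal F}\|E_fT_n-\nu_hf\|_J\le(B+o(1))Lh^\beta. \tag{2.1}$$

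*Then, with $A^2=2(1-3r)\gamma/(3\Gamma)$, every $G\in C_c^\infty(\mathbb R)$ satisfies*

$$\Big|\int G'(-x)\,\nu(dx)\Big|\le A\|G\|_2+B[G''].$$

*Proof.* All limits are taken along the subsequence.

*Step 1: a base density.* Fix $0<\Gamma'<\Gamma$. Choose $f\in\mathcal F$ and an interior point $y_0$ of $J$ with $f(y_0)>\Gamma'f'(y_0)^2$. After mixing $f$ with a small multiple of $f_*$, we may assume that the inequalities in **F** are strict. The map

$$\pi(x)=y_0+\operatorname{sgn}(x-y_0)(|x-y_0|-\epsilon)_+$$

is 1-Lipschitz. Let $f_0$ have derivative $f'\circ\pi$ and integral one. For small $\epsilon$, the density $f_0$ still satisfies **F** strictly, and on $I=[y_0-\epsilon,y_0+\epsilon]\subset J$ we have

$$f_0'=-s,\qquad f_0\ge\Gamma's^2$$

for a constant $s>0$. Write $E_0$ for $E_{f_0}$ and $I_0$ for the middle third of $I$.

We choose an interval $I_n=[y_n-\ell,y_n+\ell]\subset I_0$ as follows. If $r=0$, take $I_n=I_0$. If $r>0$, take $\ell=n^{-r}\log n$, and use the pigeonhole principle to choose $y_n$ with

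$$\ell^{-2}E_0\int_{I_n}|T_n-f_0|\le C\ell^{-1}n^{-r}=C/\log n. \tag{2.2}$$

Put $\chi(y)=w_\ell(y-y_n)$ and

$$M=-\int\chi\,dT_n=s+\int\chi'(T_n-f_0)\ge0.$$

If $r=0$, then $M$ is bounded, and $E_0M\to s$ by (2.1). If $r>0$, then $E_0|M-s|\to0$ by (2.2). In both cases $M$ is uniformly integrable and $E_0M\to s$.

*Step 2: correlation with the noise.* For $G\in C_c^\infty$ define

$$Y_G(y)=\sum_{i=1}^n\frac{G((X_i-y)/h)}{f_0(X_i)}-nh\int G,\qquad Y_G^*=\sup_{I_n}|Y_G|.$$

Then $Y_G'=-h^{-1}Y_{G'}$. For $y\in I_n$ and large $n$, the variable $Y_G(y)$ has mean zero and variance at most

$$\sigma^2=nh\|G\|_2^2/(\Gamma's^2).$$

By Bernstein's inequality and the grid argument, $Y_G^*\le C\sqrt{nh\log n}$ outside an event of probability $O(n^{-3})$. That event contributes $o(1)$ to the expectations below, since always $Y_G^*\le Cn$ and $M\le C/\ell$. We obtain

$$h\ell^{-2}E_0\int_{I_n}|Y_G|\,|T_n-f_0|\to0. \tag{2.3}$$

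Indeed, for $r=0$ the left side is $O(h\sqrt{nh})=o(1)$, and for $r>0$ we use (2.2) and **H**.

Now take a grid of mesh $h/\log n$ in $I_n$. It has $n^{1/3-r+o(1)}$ points. At each of them, for fixed $x>0$,

$$P_0\big(|Y_G(y)|>x\sigma\sqrt{\log n}\big)\le n^{-x^2/2+o(1)}.$$

Between grid points $Y_G$ changes by at most $Y_{G'}^*/\log n$. Hence $P_0(Y_G^*>x\sigma\sqrt{\log n})\to0$ whenever $x^2>2(\frac13-r)$. By the uniform integrability of $M$,

$$\limsup hE_0[MY_G^*]\le A'\|G\|_2,\qquad A'^2=\frac{2(1-3r)\gamma}{3\Gamma'}.$$

Define the linear functional

$$R_n(G)=\int\chi(y)\,E_0[T_n(y)Y_{G'}(y)]\,dy.$$

Integration by parts and $E_0Y_G=0$ give

$$R_n(G)=hE_0\int Y_G\,\chi\,dT_n+hE_0\int Y_G\,\chi'\,(T_n-f_0).$$

Since $T_n$ is monotone, the first term is at most $hE_0[MY_G^*]$ in absolute value. The second tends to zero by (2.3). Therefore

$$\limsup|R_n(G)|\le A'\|G\|_2\qquad\text{for every }G\in C_c^\infty. \tag{2.4}$$

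*Step 3: perturbation.* By homogeneity assume $[G'']=1$, and put $\lambda=\int G'(-x)\nu(dx)$. In this step $G_d$ denotes the translate $G(\cdot-d)$. Let $\tilde G=G-G_d$ with $d$ fixed and large. Since $\beta>1$, we have $[\tilde G'']\le1$. For $y\in I_n$ put

$$f_\pm=f_0\pm Lh^\beta\tilde G'((\cdot-y)/h).$$

These are densities, and they belong to $\mathcal F$ for large $n$. Only the Hölder condition needs checking. For two points of $I$, only the perturbation contributes to it. For two points outside the support of the perturbation, only $f_0$ contributes. Any other two points are at distance at least $|I|/4$, and their Hölder quotient is at most $[f_0']+o(1)<L$.

Consider the increment $\Delta=T_n(y)-T_n(y+dh)$. We have $0\le\Delta\le C$, and $E_0\Delta=O(h)$ by (2.1). The likelihood ratio of $f_\pm$ to $f_0$ is $\prod_i(1\pm a_i)$, where

$$a_i=Lh^\beta\,\frac{\tilde G'((X_i-y)/h)}{f_0(X_i)},\qquad \sum_ia_i=Lh^\beta Y_{\tilde G'}(y).$$

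Here $|a_i|\le Ch^\beta$ and $nE_0a_1^2\le Ch^{2\beta-2}/\log n$. So w.o.p. $|\sum a_i|\le h^{\beta-1}\log n$ and $\sum a_i^2\le h^{2\beta-2}$, and then

$$\prod_i(1\pm a_i)=1\pm\sum_ia_i+O(h^{2\beta-2}\log^2n).$$

The product and the sum have bounded second moments, so the exceptional event is negligible by the Cauchy-Schwarz inequality. Multiplying by $\Delta\ge0$ and taking expectations, we get

$$E_{f_\pm}\Delta=E_0\Delta\pm Lh^\beta E_0[\Delta Y_{\tilde G'}(y)]+O(h^{2\beta-1}\log^2n).$$

The remainder is $o(h^\beta)$, uniformly in $y\in I_n$.

For large $d$, the function $\frac12\nu_h(f_+-f_-)$ equals $\lambda Lh^\beta$ at $y$ and $-\lambda Lh^\beta$ at $y+dh$. Applying (2.1) to $f_+$ and $f_-$ at both points gives

$$\big|E_0[\Delta Y_{\tilde G'}(y)]-2\lambda\big|\le2B+o(1).$$

Integrate against $\chi(y)$, and substitute $y-dh$ for $y$ in the term containing $T_n(y+dh)$. Since $|\chi(\cdot-dh)-\chi|\le Ch\ell^{-2}1_{I_n}$, the change of weight costs $o(1)$ by (2.3). The result is

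$$\big|R_n(2G-G_d-G_{-d})-2\lambda\big|\le2B+o(1).$$

Average this over $d=d_0,2d_0,\dots,kd_0$, with $d_0$ large. The translates have disjoint supports, so (2.4) yields

$$|\lambda|\le B+A'\big(1+\tfrac1{2k}\big)^{1/2}\|G\|_2.$$

Let $k\to\infty$ and $\Gamma'\uparrow\Gamma$. □

The next lemma is an instance of the duality between approximation of operators and inequalities for derivatives, which goes back to Stechkin (1967). Donoho (1994) uses a related duality for minimax constants. We include a proof.

**Lemma 2.7.** *Let $1<\beta\le2$. Then $0<C_\beta<\infty$. If $A>0$ and $B\ge0$ satisfy*

$$|G'(0)|\le A\|G\|_2+B[G'']\qquad\text{for all }G\in C_c^\infty, \tag{2.5}$$

*then $B\ge C_\beta A^{-2\beta/3}$.*

*Proof.* Finiteness is clear. For $K\in\mathcal K$,

$$G'(0)=-\int K'G-\int K(x)\{G'(x)-G'(0)-xG''(0)\}dx,$$

so $|G'(0)|\le\|K'\|_2\|G\|_2+b(K)[G'']$. The product $b(K)\|K'\|_2^{2\beta/3}$ is unchanged when $K$ is rescaled, so we may normalize $\|K'\|_2=1$. A fixed $G$ with $G'(0)>\|G\|_2$ then shows that $C_\beta>0$.

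Rescaling also gives, for $\lambda>0$,

$$m:=\inf_{K\in\mathcal K}\{\lambda\|K'\|_2+b(K)\}=\min_{a>0}\{\lambda a+C_\beta a^{-2\beta/3}\}.$$

Choose $\lambda$ so that the minimum is attained at $a=A$. We have

$$\lambda\|K'\|_2+b(K)=\max\Big\{-\int K'G-\int Kg:\ \|G\|_2\le\lambda,\ g\in\mathcal H\Big\}.$$

The pairs $(G,g)$ form a convex set. It is compact for weak convergence of $G$ in $L^2$ and locally uniform convergence of $g$ and $g'$. The expression in braces is affine in $K$, and linear and continuous in $(G,g)$. Under these conditions the minimax theorem of Fan (1953) allows the infimum and the maximum to be exchanged. Hence some pair satisfies

$$-\int K'G-\int Kg\ge m\qquad\text{for all }K\in\mathcal K.$$

An affine function that is bounded below on an affine space is constant. So the distribution $G'-g$ annihilates every test function $\psi$ with $\int\psi=\int x\psi=0$, and is therefore a polynomial of degree at most one. It follows that

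$$G\in C^2,\qquad [G'']\le1,\qquad \|G\|_2\le\lambda,\qquad G'(0)\ge m.$$

On each unit interval, $G$ is within a fixed distance of a quadratic Taylor polynomial. As $G\in L^2$, this shows that $G$, $G'$ and $G''$ are bounded. Let $\zeta$ be a smooth cutoff with $0\le\zeta\le1$ and $\zeta=1$ near $0$. Then $[(G\zeta(\cdot/R))'']\le1+o(1)$ as $R\to\infty$. After mollification we can apply (2.5), and in the limit

$$\lambda A+C_\beta A^{-2\beta/3}=m\le G'(0)\le A\lambda+B.\qquad\square$$

**Proof of Theorem 2.1.** (a) We add to a kernel estimator a correction that has almost zero mean and makes it decreasing.

Since $\gamma>\gamma_r(K)$, we can choose $\alpha\in(0,\frac13-r)$, numbers $\theta,\vartheta\in(0,1)$, and compact intervals $J\subset J_1\subset J_2\subset(0,1)$, each in the interior of the next, such that

$$\sup_{f\in\mathcal F}\sup_{y\in J_2}\frac{f(y)\|K'\|_2^2}{2\alpha\gamma\theta^2f'(y)^2}<\vartheta^2. \tag{2.6}$$

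Put

$$t=\sqrt{2\alpha\log n},\qquad\delta=n^{-1/(3\beta)},\qquad\rho=hn^\eta,\qquad\ell=hn^{\alpha+\eta}.$$

Choose $\eta>0$ so small, and an integer $k\ge2$ so large, that

$$\ell=O(n^{-r-\eta}),\qquad\rho^\beta\delta^{\beta-1}+n^{-1}=O(n^{-\eta}h^\beta),\qquad\delta^{(\beta-1)k}\le n^{-1}. \tag{2.7}$$

*Step 1: a pilot estimator.* From the first $n_0=\lfloor n/\log n\rfloor$ observations, form two kernel estimators with bandwidth $\delta$. Use smooth kernels in $\mathcal K$ supported in $[-1,0]$ and in $[0,1]$. Join them by a fixed smooth partition of unity, using the first on $[0,\frac23]$ and the second on $[\frac13,1]$. Call the result $p$.

Since $n_0\delta^{2\beta+1}$ exceeds a positive power of $n$, Taylor's formula, Bernstein's inequality and the grid argument give, w.o.p.,

$$\|p-f\|_\infty\le C\delta^\beta,\qquad\|p'-f'\|_\infty\le C\delta^{\beta-1},\qquad\|p''\|_\infty\le C\delta^{\beta-2}. \tag{2.8}$$

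For large $n$ these imply $p'\le-c_1/2$. They also imply $[p']\le C$, by the third bound at distances below $\delta$ and the second at larger distances. In Steps 2 to 4 we condition on a pilot satisfying (2.8).

*Step 2: statistics with known means.* Let $m=n-2n_0$, and let $N$ be an independent Poisson variable with mean $m$. For the analysis, extend the sample to an infinite sequence. Then $\Pi=\{X_{n_0+1},\dots,X_{n_0+N}\}$ is a Poisson process with intensity $mf$, and $N\le n-n_0$ w.o.p. For $y\in J_2$ put

$$q(y)=\frac1m\sum_{X\in\Pi}K_h(y-X),\qquad \bar f=Eq=E_ff_n,\qquad\mu=-\theta p',\qquad v=\frac{p'-\bar f'}{\mu}.$$

On $J_2$ we have $|v|\le C\delta^{\beta-1}$ and $[v]+[\mu]\le C$. Suppressing the argument $y$, define

$$\xi_X=-\frac{(K_h)'(y-X)}{m\mu},\qquad V=\frac1{t^2}\sum_{X\in\Pi}\xi_X^2,\qquad\Psi(z)=e^{-z/\theta}\prod_{X\in\Pi}(1+z\xi_X).$$

Such Poisson products are a familiar way to estimate an exponential without bias; see e.g. Beskos et al. (2006). We have $|\xi_X|\le C/(nh^2)$. By (2.6) and **H**, $EV\le\vartheta^2$ for large $n$.

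The formula $E\prod_{X\in\Pi}(1+\psi(X))=\exp(m\int\psi f)$ gives, for complex $z$,

$$E\Psi(z)=e^{zv},\qquad E|\Psi(z)|^2=\exp\big(2v\operatorname{Re}z+|z|^2t^2EV\big). \tag{2.9}$$

With $\varphi$ the standard normal density, define the real statistics

$$U_j=\Psi^{(j)}(0),\qquad\Lambda=n^\alpha\int_{\mathbb R}\varphi(\omega)e^{-i\omega t}\,\Psi(i\omega/t)\,d\omega.$$

In particular $U_1=(p'-q')/\mu$. By (2.9) and Cauchy's formula on $|z|=1/t$, we have $EU_j=v^j$ and $EU_j^2\le Ct^{2j}$ for $j\le k$. Since $EV\le\vartheta^2<1$, Minkowski's inequality gives $E\Lambda^2\le Cn^{2\alpha}$, and Fubini's theorem applies. As $n^\alpha=e^{t^2/2}$,

$$E\Lambda=\exp\Big(v-\frac{v^2}{2t^2}\Big)=:1+v+\sum_{j\ge2}\kappa_jv^j,$$

where $|\kappa_j|\le C$ by Cauchy's estimate. Put

$$Q=\mu\sum_{j=2}^k\kappa_jU_j,\qquad Z=\mu(\Lambda-1-U_1)-Q.$$

The bounds on $v$ and (2.7) give, on $J_2$,

$$|EZ|\le Cn^{-1},\qquad|EQ|+[EQ]\le C\delta^{\beta-1}. \tag{2.10}$$

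*Step 3: $\Lambda$ is almost nonnegative.* Let $\mathcal E(y)=\{V\le\vartheta,\ |U_1|\le\log^2n\}$. We have $\operatorname{Var}U_1\le t^2$ and $\operatorname{Var}V\le C(nh^2)^{-2}$. By Bernstein's inequality and the grid argument on $\{N\le n\}$, the events $\mathcal E(y)$, $y\in J_2$, hold simultaneously w.o.p.

The inequality $1+x\le e^x$ gives

$$|\Psi(z)|\le\exp\big(U_1\operatorname{Re}z+|z|^2t^2V/2\big).$$

We use this on the imaginary axis for $\Lambda$, and on the circle $|z|=\log^{-2}n$ for $U_j$. On $\mathcal E(y)$ we get

$$|\Lambda|\le Cn^\alpha,\qquad|U_j|\le C\log^{2j}n\quad(j\le k). \tag{2.11}$$

The function $e(x)=(1+ix)\exp(-ix-x^2/2)$ satisfies $|e(x)|\le1$ and $|e(x)-1|\le C|x|^3$ for all real $x$. Moreover

$$\Psi(i\omega/t)=\exp\big(i\omega U_1/t+\omega^2V/2\big)\prod_{X\in\Pi}e(\omega\xi_X/t).$$

On $\mathcal E(y)$ the last product differs from $1$ by at most $C\sum|\omega\xi_X/t|^3\le C|\omega|^3/(nh^2)$. Computing the Gaussian integral, we find

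$$\Lambda=\frac{n^\alpha}{\sqrt{1-V}}\exp\Big(-\frac{(U_1/t-t)^2}{2(1-V)}\Big)+O\Big(\frac{n^\alpha}{nh^2}\Big)\ge-o(1), \tag{2.12}$$

because $\alpha<1/3$ and $nh^2=n^{1/3+o(1)}$.

*Step 4: the correction.* Let $W(x)=\int_{-\infty}^xw-1\{x\ge0\}$. This function is bounded, has compact support and has integral zero. For continuous $g$ put

$$S_ag=w_a*g,\qquad D_ag(y)=\int W\Big(\frac{y-x}a\Big)g(x)\,dx.$$

Then $(D_ag)'=S_ag-g$ and $|D_ag|\le Ca^\beta[g]$. On $J_1$ define

$$q^*=q+D_\ell Z+D_\rho Q.$$

By (2.7), (2.10) and the moment bounds of Step 2,

$$|Eq^*-\bar f|\le Cn^{-\eta}h^\beta,\qquad E(q^*)^2\le Cn^{2\alpha}. \tag{2.13}$$

Since $Z+Q=\mu\Lambda-\mu-p'+q'$, we have

$$(q^*)'=(1-\theta)p'-\mu\Lambda+S_\ell Z+S_\rho Q. \tag{2.14}$$

We claim that, for each $\epsilon>0$, w.o.p.

$$|S_\ell Z|+|S_\rho Q|+\ell^{-1}|D_\ell Z|+\rho^{-1}|D_\rho Q|\le\epsilon\quad\text{on }J_1. \tag{2.15}$$

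By Step 3 we may replace $Z$ and $Q$ by $\tilde Z(y)=Z(y)1_{\mathcal E(y)}$ and $\tilde Q(y)=Q(y)1_{\mathcal E(y)}$. Their means are $o(1)$, by (2.10) and the Cauchy-Schwarz inequality. By (2.11) and (2.12),

$$|\tilde Q|\le C\log^{2k}n,\qquad-C\log^{2k}n\le\tilde Z\le Cn^\alpha.$$

Hence $E|\tilde Z|\le C\log^{2k}n$ and $E\tilde Z^2\le Cn^\alpha\log^{2k}n$.

Both $\tilde Z(y)$ and $\tilde Q(y)$ depend only on the points of $\Pi$ within $O(h)$ of $y$. Cut each of the four integrals in (2.15) into cells whose length is a sufficiently large multiple of $h$. The even cells give independent summands, and so do the odd cells. Because $n^\alpha h/\ell=h/\rho=n^{-\eta}$, the summands and their total variance are $O(n^{-\eta}\log^{4k}n)$. Bernstein's inequality and the grid argument prove (2.15).

Also, w.o.p., $|q-f|\le\log n/\sqrt{nh}+Ch^\beta=o(\ell)$ on $J_1$. Together with (2.12), (2.14) and (2.15), this gives, w.o.p.,

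$$(q^*)'\le-(1-\theta)c_1/4,\qquad|q^*-f|\le\ell\quad\text{on }J_1. \tag{2.16}$$

*Step 5: a density on $[0,1]$.* Let $\zeta$ be smooth and supported in $J_1$, with $0\le\zeta\le1$ and $\zeta=1$ on $J$. Let $w^*$ be a smooth probability density supported in $(0,1)\setminus J$. Put

$$T^0=p+\zeta(q^*-p),\qquad T^1=T^0+\Big(1-\int_0^1T^0\Big)w^*.$$

Then $T^1$ has integral one and equals $q^*$ on $J$. By (2.8) and (2.16), w.o.p. $\|T^1-f\|_\infty\le C\ell$ and

$$(T^1)'=\zeta(q^*)'+(1-\zeta)p'+O(\ell)<0.$$

So $T^1$ is w.o.p. a bounded decreasing density.

Let $T^2=T^1$ if $N\le n-n_0$, $p'<0$ on $J_2$, and $T^1$ is a nonincreasing density bounded by $n$. Otherwise let $T^2\equiv1$. Finally, let $T_n$ be the average of $T^2$ over $N$. This is a finite convex combination of nonincreasing densities with the stated smoothness, and it depends only on $X_1,\dots,X_n$.

Since $T^2=T^1$ w.o.p., we have $E_f\|T_n-f\|_\infty=O(\ell)=O(n^{-r-\eta})$. The bound on the mean follows from (2.13), because the exceptional events are negligible by the Cauchy-Schwarz inequality. This proves (a).

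(b) If the lower limit were zero, Lemma 2.6 would apply with $\nu=K(x)dx$ and $B=0$. Integration by parts would then give $|\int K'(x)G(-x)dx|\le A\|G\|_2$ for all $G\in C_c^\infty$. Hence $\|K'\|_2\le A$, that is, $\gamma\ge\gamma_r(K)$, a contradiction. □

**Proof of Theorem 2.2.** For $K\in\mathcal K$ and small $h$, the definition of $b(K)$ gives

$$\sup_{f\in\mathcal F}\|E_ff_n-f\|_J\le Lb(K)h^\beta.$$

Apply Theorem 2.1(a) with $h^3=\gamma/(n\log n)$ and $\gamma>\gamma_r(K)$. The resulting estimators belong to $\mathcal T_n(r)$ for large $n$, and their bias is at most $(Lb(K)+o(1))h^\beta$. Letting $\gamma\downarrow\gamma_r(K)$ and taking the infimum over $K$ gives the upper bound.

For the lower bound take $h=(n\log n)^{-1/3}$, so that $\gamma=1$. Let $B$ be the lower limit of the minimax bias divided by $Lh^\beta$. It is finite by the upper bound. Along a subsequence, nearly optimal estimators satisfy (2.1) with $\nu$ the unit mass at $0$. Lemmas 2.6 and 2.7 give

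$$B\ge C_\beta A^{-2\beta/3}=C_\beta\Big(\frac{3\Gamma}{2(1-3r)}\Big)^{\beta/3}.\qquad\square$$

**Proof of Theorem 2.3.** Let $y$ be the midpoint of $J$ and $\delta=\epsilon n^{-1/(2\beta+1)}$. For $0\le u\le1$ consider the densities

$$f_u(x)\ \propto\ g(x)\exp\Big\{\tau\delta^\beta\psi_u\Big(\frac{x-y}\delta\Big)\Big\},\qquad\psi_u=(1-u)\psi_0+u\psi_1,$$

where $\psi_0,\psi_1$ are smooth, $\psi_0(-1)=\psi_0(1)$ and $\psi_1(-1)>\psi_1(1)$.

In case (a), take $g=1$, and take $\psi_0,\psi_1$ nonincreasing, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[2,\infty)$. In case (b), take $g=f_*$, $\psi_0=0$ and $\psi_1$ with compact support.

Fix $\tau>0$ small and let $n$ be large. In case (b), $f_u\in\mathcal G$. In case (a), every proper mixture of $f_u$ and $f_*$ belongs to $\mathcal G$. This suffices, because $T_n$ is bounded on $J$, so that for fixed $n$ its bias is continuous in $f$ for the uniform norm.

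We have $f_{1/2}=\sqrt{f_0f_1}/\varrho$ with $\varrho=\int\sqrt{f_0f_1}$. The logarithm of the normalizing constant of $f_u$ has second derivative in $u$ equal to the variance of $\tau\delta^\beta(\psi_1-\psi_0)((X_1-y)/\delta)$. This variance is at most $C\delta^{2\beta+1}$, with $C$ independent of $\epsilon$. Hence $-\log\varrho\le C\delta^{2\beta+1}$.

The increment $\Delta=T_n(y-\delta)-T_n(y+\delta)$ is nonnegative, so the Cauchy-Schwarz inequality gives

$$E_{f_{1/2}}\Delta\le\varrho^{-n}\big(E_{f_0}\Delta\;E_{f_1}\Delta\big)^{1/2}\le e^{C\epsilon^{2\beta+1}}\big(E_{f_0}\Delta\;E_{f_1}\Delta\big)^{1/2}. \tag{2.17}$$

In both cases $f_u(y-\delta)-f_u(y+\delta)=(d_u+o(1))\delta^\beta$. Here $d_u$ is affine in $u$, does not depend on $\epsilon$, and satisfies $0\le d_0<d_1$. If the worst-case bias were $o(n^{-\beta/(2\beta+1)})$ along a subsequence, (2.17) would give

$$\frac{d_0+d_1}2\le e^{C\epsilon^{2\beta+1}}\sqrt{d_0d_1}.$$

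This is false for small $\epsilon$. □

## Conclusions

Monotonicity itself limits how far a density estimator can be undersmoothed. For $1<\beta\le2$, with the density and its slope bounded away from zero, the critical bandwidth is of order $(n\log n)^{-1/3}$. The minimax bias on an interior interval is then of order $(n\log n)^{-\beta/3}$, with the constant given in Theorem 2.2. The end points of the support and smoothness $\beta>2$ are not treated here.
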